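# Complexity of equilibrium stopping under dynamic monetary utility functionals

Claude

*Autonomous unpublished manuscript*

**Keywords:** monetary utility functionals, optimal stopping, time inconsistency, nested simulation, query complexity

**AMS 2020 Subject Classification:** 60G40 91B16 65C05 68Q17

## Abstract

We study how many evaluations of the reward are needed to stop under a dynamic monetary utility functional which need not be recursive. Rewards take values in $[0,1]$ on a finitely branching tree with $T$ periods. The functional is stationary, constant preserving, uniformly continuous, and either strictly monotone or law invariant. If it is not recursive, then for some fixed $\varepsilon>0$ every randomized algorithm needs exponentially many evaluations in $T$ to find an $\varepsilon$-equilibrium strategy. If it is recursive and can itself be evaluated at polynomial cost, then polynomially many suffice for each fixed $\varepsilon$. Among weakly continuous law invariant functionals this singles out expected utility.

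For every weakly continuous law invariant functional, however, two weaker problems are feasible at fixed accuracy. The precommitment problem has polynomial cost. At quasi-polynomial cost one can compute a randomized strategy which, with high probability, meets the equilibrium condition along the play, even after any fixed number of deviations.

## 1 Introduction

Dynamic monetary utility functionals (DMU functionals) replace the conditional expectation when an investor is sensitive to risk or to model uncertainty. Krätschmer and Schoenmakers [13] looked for the weakest conditions on such a functional under which stopping problems can be treated numerically. They carried policy iteration and dual methods over to this setting. Convexity is never needed there, and translation invariance only for some of the methods. A recursive structure is used in all of them.

Many common criteria have no such structure. Examples are the conditional Average Value at Risk, distorted expectations, and the worst case over finitely many models. Under them, a rule which is optimal today may be abandoned tomorrow. Since Strotz [19] one therefore asks for an *equilibrium*, a rule from which the investor never wishes to deviate, given that she follows it afterwards (cf. [3], [7], [10]). In finite discrete time an equilibrium exists by backward induction, but for path dependent rewards this takes exponentially many steps. For the ordinary expectation, Chen and Goldberg [6] showed that nested simulation reduces the cost to a polynomial in the horizon, at any fixed accuracy. We ask for which functionals such a reduction is possible.

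We work on a finitely branching tree with rewards in $[0,1]$, and we count evaluations of the reward. The functionals are stationary, constant preserving and uniformly continuous. There are two main results.

The first is a dichotomy (Theorem 3.2). Suppose that the functional is strictly monotone or law invariant, and can itself be evaluated at polynomial cost. Then $\varepsilon$-equilibria have polynomial cost for every fixed $\varepsilon$ if the functional is recursive, and exponential cost for some fixed $\varepsilon$ otherwise. The lower bound is unconditional. It rests on the fact that any single violation of recursiveness can be turned into logical gates made of stopping decisions. In this class recursiveness is thus necessary for every method of computing equilibria.

The second result shows how far one can get without recursiveness (Theorem 7.2). Let the functional be law invariant and weakly continuous, and fix $\varepsilon$, $\delta$ and $m$. With $\exp(O(\log^4T))$ evaluations per decision we compute a randomized rule with the following property. With probability at least $1-\delta$, no deviation gains more than $\varepsilon$ at any date which can be reached by ignoring fewer than $m$ instructions to stop. No Markov property, smoothness of the reward or choice of basis functions is involved.

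Sections 2 and 3 describe the functionals and the stopping problem. Section 4 gives an upper bound in terms of the defect of recursiveness, and Section 5 gives the lower bound. Law invariant functionals and precommitment are treated in Section 6, and equilibria of finite order in Section 7. Two longer proofs are deferred to Appendix A.

## 2 Dynamic monetary utility functionals

Let $S$ be a finite set with at least two elements, and let $\Omega:=S^{\mathbb N}$ carry the coordinate filtration $(\mathcal F_t)$ and the uniform product measure $\mathrm P$. Finite words $v$ over $S$ are called **nodes**. We write $|v|$ for the length of $v$, and $E_v$ for the expectation given the cylinder of paths starting with $v$. The set $\mathfrak X$ of **positions** consists of all $X:\Omega\to[0,1]$ depending on finitely many coordinates. Put $X_v(\omega):=X(v\omega)$.

A mapping $\varphi:\mathfrak X\to[0,1]$ defines the stationary functional

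$$\Phi_t(X)(\omega):=\varphi(X_{\omega_1\dots\omega_t}).\tag{1}$$

For $0<\alpha\le1/|S|$ let $\|X\|:=\sup_{\mathrm Q}E_{\mathrm Q}|X|$, where $\mathrm Q$ runs through all measures whose one-step conditional probabilities are at least $\alpha$. For $\alpha=1/|S|$ this is the norm of $L^1(\mathrm P)$. We put $q:=1-\alpha$ and use the following conditions.

**(A1)** $\varphi$ is monotone, and $\varphi(c)=c$ for constants $c$.

**(A2)** For some $\alpha$, $\varphi$ is uniformly continuous w.r.t. $\|\cdot\|$.

**(A3)** Either $\varphi$ is **strictly monotone** ($X\le Y$ and $X\ne Y$ imply $\varphi(X)<\varphi(Y)$), or $\varphi$ is **law invariant** under $\mathrm P$.

**(A4)** For each $\gamma>0$ some randomized algorithm estimates $\varphi(X)$ within $\gamma$, with probability at least $2/3$. For $\mathcal F_n$-measurable $X$ it uses a number of values of $X$ which is polynomial in $n$.

Conditions (A1) and (A2) are assumed throughout. Then $\Phi$ is monotone and regular in the sense of [13]. Translation invariance is not required. Condition (A4) is a quantitative form of assumption v) in Section 8 of [13].

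As in [13], $\Phi$ is **recursive** if $\Phi_t=\Phi_t\circ\Phi_{t+1}$ for all $t$. Its **defect** is

$$\Delta:=\sup\big\{|\varphi(X)-\varphi(\Phi_\tau(X))| : X\in\mathfrak X,\ \tau\text{ a bounded stopping time}\big\}.\tag{2}$$

A **context** $C$ consists of a position, its *background*, and $N\ge1$ nonempty words $w_1,\dots,w_N$ with disjoint cylinders, its *slots*. The position $C[W_1,\dots,W_N]$ satisfies $C[W_1,\dots,W_N]_{w_i}=W_i$ and equals the background elsewhere. We write $C[W]$ if all inputs equal $W$. Compositions of contexts are contexts. Conditioning on the slots gives

$$\|C[W_1,\dots,W_N]-C[W'_1,\dots,W'_N]\|\le\min\Big\{\max_i\|W_i-W_i'\|,\ \sum_iq^{|w_i|}\|W_i-W_i'\|\Big\}.\tag{3}$$

**Lemma 2.1** *The following are equivalent: (i) $\Phi$ is recursive; (ii) for every $V\in\mathfrak X$ and every context $D$ with one slot,*

$$\varphi(D[V])=\varphi(D[\varphi(V)]);\tag{4}$$

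*(iii) $\Delta=0$.*

**Proof:** If the slot has length $t$, then $D[V]$ and $D[\varphi(V)]$ have the same image under $\Phi_t$. So (i) implies (ii). Applying (4) successively at the nodes where $\tau$ stops gives (iii). Finally, (iii) with $\tau=1$ and (1) give (i). ■

**Example 2.2** Let $\psi$ be a weakly continuous function on the probability measures on $[0,1]$, monotone for the stochastic order, with $\psi(\delta_c)=c$. We call $\varphi(X):=\psi(\operatorname{law}X)$ a **continuous law invariant** functional. By compactness $\psi$ is uniformly continuous in the Wasserstein distance. Hence (A1)–(A3) hold, and (A4) follows by applying $\psi$ to an empirical law. This covers the Average Value at Risk and all expectations with a continuous distortion.

**Example 2.3** Let $\mathrm Q_1,\dots,\mathrm Q_k$, $k\ge2$, be distinct i.i.d. measures with full support, and let $\varphi:=\min_iE_{\mathrm Q_i}$. Conditions (A1)–(A4) hold. Choose a letter $s$ on which the measures do not all agree, and put $X:=\frac12(1_{[\omega_1=s]}+1_{[\omega_2\ne s]})$. Then $\varphi(\Phi_1(X))<\frac12=\varphi(X)$, so $\Phi$ is not recursive.

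## 3 The stopping problem

A **reward** assigns a number $Z(v)\in[0,1]$ to each node with $|v|\le T$, and $Z_t(\omega):=Z(\omega_1\dots\omega_t)$. The problem studied in [13] is

$$Y_t^*:=\max_{t\le\tau\le T}\Phi_t(Z_\tau),\tag{5}$$

where $\tau$ is a stopping time. A **stopping family** is given by a set of stopping nodes which contains all nodes of length $T$. We let $\tau_t$ be the first date from $t$ on at which the path is in this set.

**Definition 3.1** *A stopping family is an **$\varepsilon$-equilibrium** if on every path and for all $t<T$*

$$\Phi_t(Z_{\tau_t})\ge\big(Z_t\vee\Phi_t(Z_{\tau_{t+1}})\big)-\varepsilon.\tag{6}$$

This is the analogue for our functionals of Definition 4.1 in [3]. Exact equilibria ($\varepsilon=0$) exist by backward induction. Any family which solves (5) within $\varepsilon$ at all dates is an $\varepsilon$-equilibrium.

A **query** is one evaluation of $Z$ at a node of the algorithm's choice. Thus a simulated path costs at most $T+1$ queries. An algorithm **computes an $\varepsilon$-equilibrium at cost $n$** if the following holds for every reward. Given a node and a random seed, it returns a decision after at most $n$ queries. With probability at least $2/3$ over the seed, the decisions at all nodes together form an $\varepsilon$-equilibrium. We use the same convention for other kinds of stopping rules.

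**Theorem 3.2** *Assume (A1)–(A4).*

*(i) If $\Phi$ is recursive, then for each fixed $\varepsilon>0$ an $\varepsilon$-equilibrium can be computed at a cost polynomial in $T$.*

*(ii) Otherwise there are $\varepsilon,a>0$ such that, for all large $T$, computing an $\varepsilon$-equilibrium costs at least $e^{aT}$.*

Part (i) follows from Lemma 2.1 and Theorem 4.1, and part (ii) from Theorem 5.3. Reading the whole tree costs at most $|S|^{T+1}$, so the cost in (ii) is $e^{\Theta(T)}$.

Our algorithms are **nested simulations** of the following form. Finitely many quantities are arranged in layers $0,\dots,H$, and layer $0$ consists of the values $Z(v)$. Every other quantity is computed on demand from its own seed and at most $n$ quantities of lower layers. It therefore costs at most $n^H$ queries.

Some quantities are estimates of the value of a position defined by lower layers. Suppose there are at most $M$ estimates in all. Taking medians of $O(\log M)$ runs makes all of them accurate simultaneously, with probability at least $2/3$. We always argue on this event. Below, $\log M$ is polynomial in $T$ and the inverse accuracies.

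**Remark 3.3** Let us comment on related work. Kupper and Schachermayer [14] characterize law invariant time consistent risk measures axiomatically. Marthe, Garivier and Vernade [15] determine the criteria which distributional dynamic programming optimizes exactly. Neither result bounds the cost of arbitrary approximate algorithms. Camara [5] derives restrictions on preferences from computational tractability in a different choice model. Kleinberg, Oren and Raghavan [12] prove NP-hardness of planning for a sophisticated agent with two specific biases. That equilibrium values can be discontinuous in the data is shown in [3] for non-exponential discounting. Section 5 shows that discontinuities of this kind can be chained indefinitely without loss.

## 4 Dual construction of approximate equilibria

We lower a terminal position step by step, while its values keep dominating the reward. Such domineering claims go back to Jamshidian [11]. The idea of reaching the reward on every path in a number of steps independent of $T$ is due to Chen and Goldberg [6]. The version below uses neither linearity nor recursiveness.

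**Theorem 4.1** *Assume (A1), (A2) and (A4). For each fixed $\eta>0$ one can compute, at a cost polynomial in $T$, a stopping family with*

$$\Phi_t(Z_{\tau_t})\ge Y_t^*-2\Delta-\eta\quad\text{for all }t.$$

*In particular it is a $(2\Delta+\eta)$-equilibrium. For $\varphi=E$ the simulation has $O(1/\eta)$ layers, and each quantity uses polynomially many lower ones in $T$ and $1/\eta$.*

**Proof:** Choose $\gamma>0$ such that uniform changes of size at most $3\gamma$ alter $\varphi$ by at most $\eta$. Then choose $K$ such that uniform changes of size at most $1/K$ alter $\varphi$ by at most $\gamma$.

For each $s\in\{0,\dots,T\}$ we define *run $s$*. Start with $X^0:=1$. In round $k=0,\dots,K$ estimate $\varphi(X^k_v)$ within $\gamma$ for all nodes with $s\le|v|\le T$. Mark $v$ permanently if the estimate is at most $Z(v)+2\gamma$. For $k<K$ let $X^{k+1}:=X^k$ on paths containing a marked node, and $X^{k+1}:=X^k-1/K$ on the other paths.

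A path without a mark before round $K$ has $X^K=0$, so its terminal node is marked in round $K$. Thus every path contains a marked node. With $X:=X^K$ and $|v|\ge s$ we claim

$$\varphi(X_v)\ge Z(v),\qquad\text{and}\qquad\varphi(X_v)\le Z(v)+3\gamma\ \text{ if $v$ is marked}.\tag{7}$$

Once $v$ is marked, $X^k_v$ no longer changes, which gives the second inequality. The first one holds for $X^0$. If $v$ is unmarked after round $k$, then $\varphi(X^k_v)>Z(v)+\gamma$, and the next step loses at most $\gamma$. This proves (7).

The stopping family follows run $0$ up to the first marked node and declares it a stopping node. After a stopping node of length $t$ it follows run $t+1$ in the same way.

Consider a node of length $t$, and let $X$ belong to the run in force there. By (7), (2) and stationarity, we have at this node, for every stopping time $\sigma\ge t$,

$$\Phi_t(Z_\sigma)\le\Phi_t(\Phi_\sigma(X))\le\Phi_t(X)+\Delta\le\Phi_t(\Phi_{\tau_t}(X))+2\Delta\le\Phi_t(Z_{\tau_t})+2\Delta+\eta.$$

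A value of $X^k$ is determined by at most $K(T+1)$ estimates from earlier rounds and $T+1$ rewards. So there are $O(K)$ layers, and (A4) bounds the cost. For $\varphi=E$ take $\gamma=\eta/3$, $K=\lceil3/\eta\rceil$ and sample means. ■

## 5 Exponential lower bounds

For $b>0$ let $\mathfrak X_b$ be the set of positions with values in $[b,1]$. A **cell** $(C,z)$ consists of a context with background in $\mathfrak X_b$ and a threshold $z\in[b,1]$. Given inputs in $\mathfrak X_b$, put $V:=C[W_1,\dots,W_N]$. The cell **passes**, with output $V$, if $\varphi(V)>z$. It **stops**, with the constant output $z$, if $\varphi(V)<z$. Its **margin** is $|\varphi(V)-z|$.

A **network** is a finite tree of cells. Each slot is fed by another cell, a fixed position or an input variable. A variable may feed several slots, and subnetworks may be copied. The output of the network is that of its top cell, and its margin is the least margin of its cells.

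The length of a position is the least $n$ for which it is $\mathcal F_n$-measurable. The length of a cell is the maximum of the lengths of its background and its slots. The **depth** of a network is the largest sum of lengths along a branch.

**Lemma 5.1** *Let $0<\varepsilon<b$. Consider a network without variables, of margin greater than $\varepsilon$ and depth at most $T$. Then there is a reward such that for every $\varepsilon$-equilibrium $Z_{\tau_0}$ is the output of the network. Moreover, $\tau_0=0$ if and only if the top cell stops.*

**Proof:** A fixed position of length $n$ is realized by the reward $0$ before date $n$, and by its value from date $n$ on. For a cell $(C,z)$ of length $n$, put $z$ at the root and attach the realizations of the inputs at the slots. Each remaining node receives $0$ if its length is less than $n$, and the value of the background otherwise.

We use backward induction. All outcomes are at least $b>\varepsilon$, so (6) forbids stopping at a node with reward $0$. Continuing at the root of a cell therefore yields $C[W_1,\dots,W_N]$, where the $W_i$ are its inputs. The margin and (6) now force the decision of the cell. ■

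The next proposition is the core of the argument, and is proved in Appendix A. The network in it plays the role of von Neumann's restoring organ [16].

**Proposition 5.2** *Assume (A1)–(A3), and let $\Phi$ not be recursive. Then there are numbers $0<\varepsilon<b\le c$, a nonempty set $B_1\subset\mathfrak X_b$ disjoint from $B_0:=\{c\}$, a function $F:\{0,1\}^N\to\{0,1\}$, and a network with $N$ variables and top threshold $c$, such that:*

*(i) on inputs $W_i\in B_{x_i}$ the margin exceeds $\varepsilon$ and the output lies in $B_{F(x)}$;*

*(ii) $F(x)=0$ if at most one $x_i$ is $1$, and $F(x)=1$ if at most one $x_i$ is $0$.*

**Theorem 5.3** *Assume (A1)–(A3), and let $\Phi$ not be recursive. Then there are $\varepsilon,a>0$ and a finite set of reward values such that the following holds for rewards with values in this set.*

*(i) For all large $T$, any algorithm which returns the initial decision of some $\varepsilon$-equilibrium with probability at least $2/3$ needs at least $e^{aT}$ queries in the worst case.*

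*(ii) If the reward is given by a Boolean circuit, finding this decision is PSPACE-hard.*

**Proof:** Take $x$ with $F(x)=1$ and as few ones as possible. It has at least two ones. Leave two of them free and freeze all other inputs at fixed elements of $B_{x_i}$. By minimality the resulting network computes AND. In the same way, an $x$ with $F(x)=0$ and as few zeros as possible gives OR.

Hence any formula of depth $h$ in AND and OR is computed by a network of depth $O(h+1)$ and margin greater than $\varepsilon$. We represent its input bits by $c$ and one fixed element of $B_1$. The reward from Lemma 5.1 then takes values in a fixed finite set, and each $Z(v)$ depends on at most one input bit. Every $\varepsilon$-equilibrium stops at date $0$ if and only if the formula is false.

For (i) we use the sensitivity argument of [17]. Let $G_0$ be a variable, and let $G_h:=(G_{h-1}\wedge G_{h-1})\vee(G_{h-1}\wedge G_{h-1})$ on disjoint sets of variables. Put $x_0^0:=0$, $x_0^1:=1$ and

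$$x_h^1:=(x_{h-1}^1,x_{h-1}^1,x_{h-1}^0,x_{h-1}^0),\qquad x_h^0:=(x_{h-1}^1,x_{h-1}^0,x_{h-1}^1,x_{h-1}^0).$$

By induction $G_h(x_h^i)=i$, and $x_h^i$ has at least $2^h$ bits each of which changes $G_h$ when flipped. On input $x_h^0$ the algorithm must inspect each of these bits with probability at least $1/3$. Otherwise it could not be correct on both $x^0_h$ and the flipped input. So it makes at least $2^h/3$ queries, and $h$ can be taken proportional to $T$.

For (ii) take a quantified Boolean formula, whose truth is PSPACE-complete to decide [18]. Replace each universal quantifier by AND and each existential quantifier by OR, the two inputs corresponding to the two values of the quantified variable. A node determines the values chosen above it. The reward is therefore computed by a circuit which can be constructed in polynomial time. ■

**Example 5.4** Let $S=\{0,1\}$, $0<\kappa\le1$ and $\varphi:=(1-\kappa)E+\kappa A$, where $A(X)$ is the mean of the lower half of the distribution of $X$. Since $E-\kappa/2\le\varphi\le E$, we have $\Delta\le\kappa$.

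Let $C$ have background $1$ on the word $0$, background $\frac12$ on the word $10$, and slots $110$ and $111$. Define $e(W)$ by $1-E[W]=(1+\kappa e(W))/6$. Put $V:=C[W_1,W_2]$ and $y:=e(W_1)+e(W_2)$. As $V=1$ with probability at least $\frac12$, we have $1-\varphi(V)=(1+\kappa)(1-E[V])$. This gives

$$e(V)=y/8,\qquad e(\varphi(V))=1+(1+\kappa)y/8.$$

Choose $z$ with $e(z)=1+(1+\kappa)\theta/8$. The cell $(C,z)$ passes for $y<\theta$ and stops for $y>\theta$, with margin $\kappa(1+\kappa)|y-\theta|/48$.

Encode the bit $1$ by $e\in[0,\frac14]$ and the bit $0$ by $e\in[1,\frac32]$. Then $y$ lies in $[0,\frac12]$, $[1,\frac74]$ or $[2,3]$. So $\theta=\frac34$ gives AND and $\theta=\frac{15}8$ gives OR, with correctly encoded outputs. Consequently the cost is exponential for $\varepsilon\le\kappa/384$ and polynomial for $\varepsilon>2\kappa$. The term $2\Delta$ in Theorem 4.1 is thus of the right order.

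## 6 Law invariant functionals

In this section and the next, $\varphi$ is a continuous law invariant functional as in Example 2.2.

**Corollary 6.1** *For such a functional, $\varepsilon$-equilibria have polynomial cost for every fixed $\varepsilon>0$ if and only if $\varphi(X)=U^{-1}(E[U(X)])$ for a continuous strictly increasing $U$. Otherwise the cost is exponential for some $\varepsilon>0$.*

**Proof:** Certainty equivalents are recursive. By Theorem 3.2 it remains to prove the converse. We adapt the classical characterization of quasi-arithmetic means ([9], Chapter VI), since strict monotonicity is not assumed.

If $\Phi$ is recursive, repeated use of (4) and continuity give

$$\psi(p\mu+(1-p)\nu)=\psi(p\delta_{\psi(\mu)}+(1-p)\nu)$$

for all $\mu,\nu,p$. The function $g(x):=\psi((1-x)\delta_0+x\delta_1)$ is continuous and nondecreasing, with $g(0)=0$ and $g(1)=1$.

Suppose $g(x)=g(x')$ with $x<x'$. Then $g$ is constant on $[px+(1-p)y,\ px'+(1-p)y]$ for all $p,y\in[0,1]$. Every point of $(0,1)$ is the midpoint of such an interval with small $p>0$. So $g$ is constant, a contradiction.

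Hence $U:=g^{-1}$ exists. Replacing each $\delta_{z_i}$ by $(1-U(z_i))\delta_0+U(z_i)\delta_1$ yields $\psi(\sum_ip_i\delta_{z_i})=g(\sum_ip_iU(z_i))$. ■

The obstruction does not lie in problem (5) itself. That problem has been studied for distortions of one-dimensional diffusions in [20] and for optimized certainty equivalents in [4]. It has polynomial cost for our whole class.

Given $\varepsilon>0$, take an equidistant grid of $d$ points in $[0,1]$. Identify the laws on the grid with the simplex $\Sigma\subset\mathbb R^d$, and write $|\cdot|$ for the maximum norm. Let $\zeta(z)\in\Sigma$ be the point mass at a grid point nearest to $z$. By uniform continuity we may fix $d$ and $\rho\in(0,\frac13]$ such that

$$\Big|\int\zeta\,d\mu-\int\zeta\,d\nu\Big|\le5\rho\quad\Longrightarrow\quad|\psi(\mu)-\psi(\nu)|\le\varepsilon/2.\tag{8}$$

**Proposition 6.2** *For a continuous law invariant functional and fixed $\varepsilon>0$, a stopping time $\tau$ with $\varphi(Z_\tau)\ge Y_0^*-\varepsilon$ can be computed at a cost polynomial in $T$.*

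**Proof:** Fix $n$ with $|S|^{-n}\le\rho^2$. We may assume $T\ge n$. Let $\Lambda$ be a finite $\rho$-net of $[-1,1]^d$. For $|w|=n$ and $\lambda\in\Lambda$, Theorem 4.1 for $E$ gives, after rescaling, a $\rho$-optimal rule for the reward $\lambda\cdot\zeta(Z)$ in the subtree at $w$. Let $x_{w,\lambda}$ be the mean of $\zeta(Z)$ under this rule.

Let $x$ be the mean under any other rule in this subtree. Then $\lambda'\cdot x\le\max_\lambda\lambda'\cdot x_{w,\lambda}+3\rho$ for all $\lambda'\in[-1,1]^d$. By separation, $x$ is within $3\rho$ of a convex combination of the $x_{w,\lambda}$.

Take an optimal stopping time. At each $w$ which it reaches, replace it by one of the computed rules, drawn independently with the weights of this convex combination. The resulting vector $E[\zeta(Z_\tau)]$ has total variance at most $\sum_w|S|^{-2n}\le\rho^2$. So some realization is within $4\rho$ of the optimal vector, and by (8) it loses at most $\varepsilon/2$.

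The number of stopping times which are arbitrary before date $n$ and then follow computed rules does not depend on $T$. Estimate the value of each within $\varepsilon/4$, and select the best. ■

## 7 Equilibria of finite order

In the instances of Theorem 5.3 the initial decision depends on events of exponentially small probability. We now require (6) only with high probability and up to a bounded number of deviations.

The investor may randomize. At each date $t\ge1$ she observes an independent uniform variable, which is added to the filtration, and $\Phi_t$ is $\psi$ applied to the conditional law. A **randomized stopping family** is an adapted set of stopping dates containing $T$. Let $\tau^{(m)}$ be its $m$-th element, or $T$ if there is none.

**Definition 7.1** *A randomized stopping family is an **$(\varepsilon,\delta)$-equilibrium of order $m$** if, with probability at least $1-\delta$, inequality (6) holds at all dates $t\le\tau^{(m)}$ with $t<T$.*

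Order $1$ concerns the actual play. Order $2$ requires in addition that the continuation which justifies the decision to stop would itself be followed, and so on. Randomization alone does not remove the lower bound: if (6) is required almost surely at all dates, the proof of Lemma 5.1 applies unchanged.

**Theorem 7.2** *Let $\varphi$ be a continuous law invariant functional and $\varepsilon>0$. There is a constant $C_0$ such that, for all $T\ge2$, $m\ge1$ and $\delta\in(0,1)$, an $(\varepsilon,\delta)$-equilibrium of order $m$ can be computed at cost*

$$\exp\big(C_0\,(m/\delta)^9\log^4T\big).$$

*Its value $\Phi_0(Z_{\tau_0})$ is at least the value of any exact non-randomized equilibrium minus $\varepsilon$.*

As in Abreu, Pearce and Stacchetti [1], we iterate on sets of promised continuations. The point is that one iteration covers a whole stretch of time on which the promise is nearly constant. The number of iterations is then independent of $T$.

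Take $d,\zeta,\rho$ as in (8), and put

$$B:=\frac4{\rho^2},\quad\eta:=\frac{\rho}{6B}\wedge\frac{\delta}{4mB},\quad\gamma:=\frac{\rho\eta}2,\quad j_0:=\Big\lceil\frac{2B}\rho\Big\rceil,\quad J:=j_0+\Big\lceil\frac{2mB}\delta\Big\rceil.$$

Let $\Gamma\subset\Sigma$ be an $\eta$-net with $O(\eta^{-d})$ points. A **promise** is a pair $(v,f)$ with $|v|<T$ and $f\in\Gamma$. We call $f$ **low** at $v$ if $\psi(f)\le Z(v)+\varepsilon/2$, and **high** at $v$ if $\psi(f)\ge Z(v)-\varepsilon/2$.

For an exact non-randomized equilibrium $\tau^*$ put $x_v:=E_v[\zeta(Z_{\tau^*_{|v|+1}})]$. A promise $(v,f)$ is **true** if $|f-x_v|\le\eta$ for some such $\tau^*$. By (8), every $f$ within $5\rho$ of $x_v$ is low if $\tau^*$ stops at $v$, and high otherwise.

Fix a promise $(u,f)$ and a set $\mathcal C$ of promises containing all true ones. At a node $v$ strictly below $u$ the following moves are permitted.

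- **Stop**, with vector $\xi:=\zeta(Z(v))$. Unless $|v|=T$, this requires a successor promise $(v,f')\in\mathcal C$ with $f'$ low at $v$.
- **Revise**, with vector $\xi:=f'$. This requires a successor promise $(v,f')\in\mathcal C$ with $f'$ high at $v$ and $|f'-f|>\rho$.
- **Wait**. This requires that $|v|<T$ and that $f$ is high at $v$.

Some move is always permitted. Indeed, for $|v|<T$ a true promise at $v$ permits a stop or a revision, unless $\tau^*$ continues at $v$ and $|x_v-f|\le\rho+\eta$. In that case $f$ is high.

Stops and revisions are called exits. An **exit rule** $(\sigma,\xi)$ waits until a stopping time $\sigma>|u|$ and then exits with vector $\xi$, using permitted moves only. Let $v$ be $u$ or a non-terminal node below $u$, and let $e$ be one of the $2d$ signed unit vectors. Define

$$g_{v,e}(\sigma,\xi):=\tfrac12\,1_{[\sigma>|v|]}\,E_v[e\cdot(\xi-f)-r_v]\in[-1,1],\tag{9}$$

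where $r_u:=2\eta$ and $r_v:=3\rho$ for $v\ne u$. The next lemma is proved in Appendix A.

**Lemma 7.3** *There is a nested simulation which either rejects $(u,f)$, or accepts it and returns $R=O(\gamma^{-2}\log(T/\gamma))$ exit rules, such that:*

*(i) every true promise is accepted;*

*(ii) in case of acceptance, the averages $\bar g_{v,e}$ over the $R$ rules satisfy $\bar g_{v,e}\le\gamma$ for all $e$ and all $v$ on the path, except on a set of paths of conditional probability at most $\gamma$ given $u$.*

*It uses $O(R^3/\gamma)$ layers above the membership tests for $\mathcal C$. Each quantity uses polynomially many lower ones in $T$, $1/\gamma$ and $|\Gamma|$.*

**Proof of Theorem 7.2:** Let $\mathcal C_0$ consist of all promises. Let $\mathcal C_j$ consist of those accepted in Lemma 7.3 with $\mathcal C=\mathcal C_{j-1}$. Each $\mathcal C_j$ contains all true promises.

*The strategy.* Among the promises in $\mathcal C_J$ at the root choose one maximizing $\psi(f)$. Date $0$ is a stopping date if and only if $\psi(f)\le Z_0$. In either case a *phase* of level $J$ begins with this promise.

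A phase of level $j\ge1$ uses the $R$ rules of its promise $(u,f)\in\mathcal C_j$. At each node it draws afresh, uniformly, one of the rules which have not exited earlier on the path, and makes that rule's move. At an exit, a phase of level $j-1$ begins with the successor promise. The stopping dates after $0$ are the dates of the stop moves. Once level $0$ is reached, all later dates are stopping dates.

*One phase.* Let $q_v$ be the fraction of the rules which have not exited up to and including $v$. Given the path, the phase waits at $v$ with probability $q_v$. Given all information up to that moment, its exit is distributed as that of a uniformly chosen rule among these. Call $v\neq u$ *safe* if $q_v\ge\eta$ and $\bar g_{v,e}\le\gamma$ for all $e$.

The phase waits at some unsafe node with probability at most $\eta+\gamma\le2\eta$. Since $\gamma<1$, Lemma 7.3(ii) also gives $\bar g_{u,e}\le\gamma$. Hence (9) yields

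$$\big|E[\xi\mid\text{start of the phase}]-f\big|\le3\eta,\qquad\big|E[\xi\mid\text{waiting at }v]-f\big|\le4\rho\ \text{ for safe }v.\tag{10}$$

*Promises are kept.* Condition on the start of a phase of level $j$ with promise $(u,f)$. Let $N\le j$ be the number of phases run until the next stop move, or until level $0$ is reached. Let $\xi_0:=f$, and let $\xi_1,\dots,\xi_N$ be the exit vectors.

By (10) each increment has conditional mean at most $3\eta$ in maximum norm. Each increment except possibly the last is a revision, so its Euclidean norm exceeds $\rho$. All $\xi_n$ lie in $\Sigma$. Expanding squared Euclidean norms therefore gives

$$1\ge E\big[|\xi_N|_2^2-|\xi_0|_2^2\big]\ge\rho^2(E[N]-1)-6\eta E[N].$$

As $\eta\le\rho^2/12$, we obtain $E[N]\le B$. Thus $|E[\xi_N]-f|\le3\eta B\le\rho/2$.

Let $\tau$ be the first stopping date after $|u|$. Then $\xi_N=\zeta(Z_\tau)$ unless $N=j$, which has probability at most $B/j$. Consequently

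$$\big|E[\zeta(Z_\tau)\mid\text{start of the phase}]-f\big|\le\rho\qquad\text{if }j\ge j_0.\tag{11}$$

*The equilibrium condition.* Consider a phase of level greater than $j_0$. At a non-terminal exit, (11) shows that the rounded continuation law is within $\rho$ of the successor promise. That promise is low at a stop and high at a revision, so (8) gives (6).

When the phase waits at a safe node, (10) and (11) show that the rounded continuation law is within $5\rho$ of $f$. As $f$ is high there, (6) holds again. The root is treated like an exit.

The expected number of phases up to the $m$-th stop move is at most $mB$. So this number exceeds $J-j_0$ with probability at most $\delta/2$. The probability of waiting at an unsafe node during these phases is at most $2\eta mB\le\delta/2$. Hence the strategy is an $(\varepsilon,\delta)$-equilibrium of order $m$.

*Value and cost.* Let $y^*$ be the continuation value at the root of an exact equilibrium. The promise chosen at the root satisfies $\psi(f)\ge y^*-\varepsilon/2$. Our value is at least $(Z_0\vee\psi(f))-\varepsilon/2\ge(Z_0\vee y^*)-\varepsilon$.

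With $\lambda:=m/\delta$ we have $J=O(\lambda)$ and $1/\gamma=O(\lambda)$. So there are $O(JR^3/\gamma)=O(\lambda^8\log^3(\lambda T))$ layers, and each quantity uses $(\lambda T)^{O(1)}$ lower ones. This gives the stated cost. ■

### Concluding remark

The upper bounds concern growth in $T$ at fixed accuracy, and their exponents are far from practical. Two questions remain open. One is whether the cost in Theorem 7.2 can be made polynomial. The other is whether equilibria of order $T$ with fixed $\delta>0$ have subexponential cost. Theorem 5.3 does not exclude this.

## A Appendix

The following lemma replaces strict monotonicity in the law invariant case.

**Lemma A.1** *Assume (A1)–(A3). Let $V_1\le V_2$ in $\mathfrak X_b$ satisfy $\varphi(V_1)<\varphi(V_2)$. For $r>0$ put*

$$O_r:=\{W\in\mathfrak X_b:\|W-V\|\le r\text{ for some position }V\text{ with }V_1\le V\le V_2\}.$$

*Let $W^-,W^+\in\mathfrak X_b$ agree outside a cylinder on which $W^-=b$ and $W^+=1$. Then there is a context $C$ with background in $\mathfrak X_b$ such that $C[W]\in O_r$ for all $W\in\mathfrak X_b$, and $\varphi(C[W^-])<\varphi(C[W^+])$.*

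**Proof:** Fix a word $w$ of length $n$, and take $\ell$ at least as large as the lengths of $V_1,V_2$. For $\mathcal F_\ell$-measurable $V$ let $C_V$ have background $V$ and slots $vw$, $|v|=\ell$. Then $\|C_V[W]-V\|\le q^n$. Choose $n$ so large that $q^n\le r$ and that $\varphi(C_{V_1}[W^-])<\varphi(C_{V_2}[W^-])$ for every $\ell$. If $\varphi$ is strictly monotone, take $C:=C_{V_1}$.

Now let $\varphi$ be law invariant. Put $\lambda:=|S|^{-n}$, let $p$ be the probability of the cylinder in the statement, and choose $\ell$ with $|S|^{-\ell}\le\lambda p$. Pass from $V_1$ to $V_2$ by changing one cylinder of length $\ell$ at a time. Some consecutive $V\le V'$ satisfy $\varphi(C_V[W^-])<\varphi(C_{V'}[W^-])$.

The law of $C_V[W]$ is $(1-\lambda)\operatorname{law}V+\lambda\operatorname{law}W$. Replacing $V$ by $V'$ raises the survival function by at most $|S|^{-\ell}$, and only on $[b,1)$. Replacing $W^-$ by $W^+$ raises it by $\lambda p$ on all of $[b,1)$. So $C_V[W^+]$ stochastically dominates $C_{V'}[W^-]$. After sorting the values of both positions, monotonicity gives $\varphi(C_V[W^+])\ge\varphi(C_{V'}[W^-])$. Take $C:=C_V$. ■

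**Proof of Proposition 5.2:**

Let $M_n$ be the context whose slots are all $N=|S|^n$ words of length $n$. By (3), changing one of its inputs changes the result by at most $q^n$. By Lemma 2.1, (4) fails for some $D$ and $V$. We distinguish two cases. In both, continuity allows us to take $V$ and the background of $D$ strictly positive.

**Case 1: $\varphi(D[V])<\varphi(D[\varphi(V)])$ for some $V$ and some $D$ with one slot.**

Let $s_0>0$ be the least $s$ with $\varphi(sV)=\varphi(V)$. Put $V_2:=V$ and $V_1:=sV$, with $0<s<s_0$ close to $s_0$. Then $\varphi(V_1)<\varphi(V_2)$ and $\varphi(D[V_2])<\varphi(D[\varphi(V_1)])$. Let $b>0$ be smaller than all values of $V_1$ and of the background of $D$. Choose $z_-\in(b,\varphi(V_1))$ and $c_1,c_2$ with

$$\varphi(D[V_2])<c_1<c_2<\varphi(D[z_-]).$$

Let $D^-$ and $D^+$ arise from $D$ by setting the background equal to $b$ and $1$, respectively, on a cylinder disjoint from the slot. Put $I:=[z_-,1]$. If the word defining this cylinder is long enough and $r$ is small enough, then

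$$\varphi(W)\in I,\qquad\varphi(D^\pm[W])<c_1,\qquad\varphi(D^\pm[z])>c_2\qquad\text{for }W\in O_r,\ z\in I.\tag{12}$$

A *code* is a triple $(D',c,z)$ with $D'\in\{D^-,D^+\}$, $c\in\{c_1,c_2\}$ and $z\in I$. It represents the bit $0$ by $c$ and the bit $1$ by $D'[z]$. Consider a cell with threshold $z\in I$ whose context takes values in $O_r$, and feed its output into the cell $(D',c)$. By (12) the result is $c$ if the first cell passes, and $D'[z]$ if it stops. So the decision of the first cell is recorded in the code $(D',c,z)$.

We next construct cells which read a code. Fix $y\in I$, and let $C$ be given by Lemma A.1 for $W^\pm:=D^\pm[y]$. We claim that $D'$ and $c$ can be chosen such that

$$a_n:=\varphi(C[M_n[D'[y]]])\quad\text{does not converge to}\quad a:=\varphi(C[c]).$$

If $\varphi$ is strictly monotone, $c_1$ and $c_2$ give different values of $a$. If $\varphi$ is law invariant, $a_n$ does not depend on $n$, and $D^-$ and $D^+$ give different values. The claim follows in either case.

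So for some $\beta>0$ we have $|a_n-a|\ge3\beta$ for infinitely many $n$. Fix such an $n$, so large that changing one input alters $\varphi(C[M_n[W_1,\dots,W_N]])$ by less than $\beta$. Choose $y'$ in the middle third of the interval between $a$ and $a_n$. We may take it different from the $2^N$ values of this expression on inputs from $\{c,D'[y]\}$. By (12), $y'\in I$.

The cell $(C\circ M_n,y')$ has positive margin on all inputs in the code $(D',c,y)$. It makes one decision when at most one bit is $1$, and the opposite decision when at most one bit is $0$. These are finitely many strict inequalities. They remain true for the codes $(D',c,\tilde y)$ with $\tilde y$ in a neighbourhood of $y$.

Finitely many of these neighbourhoods cover $I$. Assign to each of the corresponding cells a successor among them, whose neighbourhood contains the threshold of the given cell. Following successors we find a cycle. Denote its data by $(D_i',c^{(i)},y_i')$, with indices modulo $k$.

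Let stage $i$ be the $i$-th cell followed by the cell $(D'_{i+1},c^{(i+1)})$. It maps bits in the code $(D_i',c^{(i)},y'_{i-1})$ to a bit in the code $(D'_{i+1},c^{(i+1)},y_i')$. On copies of a single bit it acts as the identity or as negation.

Go twice around the cycle. Feed the first stage with the variables, and each later stage with copies of the preceding output. The number of negations is even, so (ii) holds. With $c:=c^{(1)}$ and $B_1:=\{D_1'[y_k']\}$ only finitely many margins occur, and all are positive. This proves (i).

**Case 2: $\varphi(D[V])\ge\varphi(D[\varphi(V)])$ for all $V$ and all $D$ with one slot.**

This is a dynamic form of Dillenberger's negative certainty independence [8]. Applying it one slot at a time gives, for every context $C$ and constants $a_i\in[0,1]$,

$$\varphi(W_i)\ge a_i\text{ for all }i\quad\Longrightarrow\quad\varphi(C[W_1,\dots,W_N])\ge\varphi(C[a_1,\dots,a_N]).\tag{13}$$

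Take $D,V$ for which the inequality is strict. Then $\varphi(V)<1$. Let $s_0<1$ be the largest $s$ with $\varphi(V+s(1-V))=\varphi(V)$. Put $V_1:=V$ and $V_2:=V+s(1-V)$, with $s>s_0$ close to $s_0$. Then $\varphi(V_1)<\varphi(V_2)$, and we can choose $z_+\in(\varphi(V_2),1)$ and constants with

$$\varphi(D[z_+])<c<c_0<c_1<c_2<c_3<\varphi(D[V_1]).$$

Let $b>0$ be smaller than all values of $V_1$ and of the background of $D$. For small $r$,

$$\varphi(W)\le z_+\quad\text{and}\quad\varphi(D[W])\ge c_3\qquad\text{for }W\in O_r.\tag{14}$$

Let $A^-$ and $A^+$ be the contexts whose slots are all words of length $n$ except one fixed word. Their backgrounds are $b$ and $1$, respectively. By (A2) and (3) we may take $n$ so large that

(a) $\varphi(A^-[c_2])\ge c_1$;

(b) $\varphi(M_n[a_1,\dots,a_N])\ge c_2$ if all but at most one of the constants $a_i$ equal $c_3$;

(c) $\varphi(A^+[M_n[W_1,\dots,W_N]])\le c_0$ if all but at most one of the $W_i$ equal $c$.

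Let $C$ be given by Lemma A.1 for $W^\pm:=A^\pm[c_2]$. Let

$$c_0<a<c_1,\qquad\varphi(C[W^-])<z<\varphi(C[W^+]).$$

A *stage* consists of the three cells $(A^+,a)$, $(C,z)$, $(D,c)$, each feeding all slots of the next. Put $G[W]:=D[C[A^+[W]]]$. By (14), $\varphi(G[W])\ge c_3$ for all $W\in\mathfrak X_b$. A stage with input $W$ behaves as follows, and the decisions listed have margins bounded below independently of $W$.

- If the first cell stops, so does the second, since $\varphi(C[a])\le\varphi(C[W^-])<z$ by (a) and (13).
- If the second cell stops, so does the third, since $z\le z_+$. The output is $c$.
- If the first two cells pass, so does the third. The output is $G[W]$.
- If $\varphi(W)\ge c_2$, the first two cells pass. Indeed, (13) gives $\varphi(A^+[W])\ge c_2$ and $\varphi(C[A^+[W]])\ge\varphi(C[W^+])$.
- If $\varphi(A^+[W])\le c_0$, the first cell stops. By (c) this applies to $W=c$.

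For $j\ge1$ let $B^j:=\{G^j[W]:W\in\mathfrak X_b\}$, where $G^j$ is the $j$-fold composition. These sets decrease. Since $D$ has a single nonempty slot, (3) shows that $B^j$ has diameter at most $q^j$.

For $x\in\{0,1\}^N$ consider $W=M_n[W_1,\dots,W_N]$, with $W_i=c$ if $x_i=0$ and $W_i\in B^j$ if $x_i=1$. As $j\to\infty$, the possible values of $\varphi(A^+[W])$ shrink to one point, and so do those of $\varphi(C[A^+[W]])$. These finitely many points do not depend on $a$ and $z$. Choose $a$ and $z$ different from all of them.

For large $j$, the decisions of a stage with such an input $W$ then depend only on $x$, and have margins bounded away from zero. Fix such a $j$ and put $B_1:=B^j$. Let $F(x):=1$ if all three cells pass, and $F(x):=0$ otherwise.

The network consists of $j$ stages in series, with $M_n$ absorbed into the context of the first cell. By the list above, its output is $c$ if $F(x)=0$, and $G^j[W]\in B_1$ if $F(x)=1$. This proves (i).

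If at most one $x_i$ is $1$, then $F(x)=0$ by (c). If at most one $x_i$ is $0$, then $\varphi(W)\ge c_2$ by (13) and (b), so $F(x)=1$. This proves (ii). ■

**Proof of Lemma 7.3:**

We first show that a true promise $(u,f)$ admits an exit rule with all $g_{v,e}\le0$. Let $\tau^*$ be the equilibrium belonging to it, and choose $f_v\in\Gamma$ with $|f_v-x_v|\le\eta$. Exit at the first node $v$ below $u$ where $\tau^*$ stops or $|f_v-f|>\rho$. Stop in the first case and revise otherwise, with successor $(v,f_v)$ if $|v|<T$. All these moves, and the waiting before them, are permitted.

At $u$ and at each node where the rule waits, the tower property gives $|E_v[\xi]-x_v|\le\eta$. Moreover $|x_v-f|$ is at most $\eta$ at $u$, and at most $\rho+\eta$ at the other nodes. Hence all $g_{v,e}\le0$.

The algorithm uses multiplicative weights (cf. [2]), with a cap on the weight along a path. Let $R$ be the least positive integer with

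$$R\ge9\gamma^{-2}\log(2dTL),\qquad\text{where }L:=2(R+1)/\gamma.$$

Put $\beta:=\gamma/3$ and $\theta:=1/(4R)$. Each pair $(v,e)$ in (9) carries a weight $p_{v,e}$, initially $1/(2dT)$. Let $\Pi$ be the total weight along the path, so that initially $E_u[\Pi]\le1$. A node is *active* if the total weight from $u$ up to and including it is at most $L$.

In each of $R$ rounds consider

$$H(\sigma,\xi):=E_u\Big[\sum_{v\text{ active}}\sum_ep_{v,e}\,g_{v,e}(\sigma,\xi)\Big]=E_u\Big[\frac12\sum_{v\text{ active},\,|v|<\sigma}\ \sum_ep_{v,e}\big(e\cdot(\xi-f)-r_v\big)\Big],$$

where $v$ runs along the path. The last integrand is known at the exit and is bounded in absolute value by $L$. So minimizing $H$ is an ordinary stopping problem.

To put it in standard form, let $h(v)$ be the least value of the integrand over the permitted exits at $v$. Give $v$ the reward $(3-h(v)/L)/4\in[\frac12,1]$. Give the reward $0$ to $u$ and to nodes without exits. Keep the reward constant from the first node below $u$ at which waiting is not permitted.

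Apply Theorem 4.1 for $E$ with accuracy $\theta/(4L)$. The resulting rule never stops at a reward $0$. Truncating it at the first node where waiting is not permitted, we obtain an exit rule within $\theta$ of the minimum of $H$.

For this rule, estimate each $g_{v,e}$ within $\theta/L$ by some $\hat g_{v,e}\in[-1,1]$. Let $\hat H$ be the first expression for $H$ with $\hat g$ in place of $g$, so that $|\hat H-H|\le\theta$. Estimate $\hat H$ within $\theta$, and reject if the estimate exceeds $3\theta$. Otherwise multiply $p_{v,e}$ by $1+\beta\hat g_{v,e}$ at all active nodes. Accept after $R$ rounds without rejection.

For a true promise the minimum of $H$ is at most $0$. So the estimate never exceeds $3\theta$, which proves (i).

In case of acceptance, $\hat H\le4\theta=1/R$ in every round. Each round changes $E_u[\Pi]$ by $\beta\hat H$, so $E_u[\Pi]\le2$ throughout. By Markov's inequality, $\Pi\le L$ at all $R+1$ stages, except on a set of paths of conditional probability at most $2(R+1)/L=\gamma$.

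On the remaining paths every node is always active, and its final weights are at most $L$. Since $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$, the average of $\hat g_{v,e}$ over the rounds is at most

$$\beta+\frac{\log(2dTL)}{\beta R}\le\frac{2\gamma}3.$$

As $\theta/L\le\gamma/3$, this proves (ii).

Each round needs $O(L/\theta)=O(R^2/\gamma)$ layers by Theorem 4.1. The permitted exits at a node are found with $|\Gamma|$ membership tests. All other steps scan a path or take sample means, with ranges and inverse accuracies polynomial in $R$ and $L$. ■

## References

[1] Abreu, D., Pearce, D. and E. Stacchetti, Toward a theory of discounted repeated games with imperfect monitoring, Econometrica 58 (1990), 1041–1063.

[2] Arora, S., Hazan, E. and S. Kale, The multiplicative weights update method: a meta-algorithm and applications, Theory of Computing 8 (2012), 121–164.

[3] Bayraktar, E., Wang, Z. and Z. Zhou, Stability of equilibria in time-inconsistent stopping problems, arXiv:2205.08656.

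[4] Belomestny, D. and V. Krätschmer, Optimal stopping under model uncertainty: randomized stopping times approach, Ann. Appl. Probab. 26 (2016), 1260–1295.

[5] Camara, M. K., Computationally tractable choice, Proc. 23rd ACM Conference on Economics and Computation, 2022.

[6] Chen, Y. and D. A. Goldberg, Beating the curse of dimensionality in options pricing and optimal stopping (later title: Polynomial time algorithm for optimal stopping with fixed accuracy), arXiv:1807.02227.

[7] Christensen, S. and K. Lindensjö, On finding equilibrium stopping times for time-inconsistent Markovian problems, SIAM J. Control Optim. 56 (2018), 4228–4255.

[8] Dillenberger, D., Preferences for one-shot resolution of uncertainty and Allais-type behavior, Econometrica 78 (2010), 1973–2004.

[9] Hardy, G. H., Littlewood, J. E. and G. Pólya, Inequalities, Cambridge University Press, 1952 (2nd ed.).

[10] Huang, Y.-J., Nguyen-Huu, A. and X. Y. Zhou, General stopping behaviors of naïve and noncommitted sophisticated agents, with application to probability distortion, Math. Finance 30 (2020), 310–340.

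[11] Jamshidian, F., The duality of optimal exercise and domineering claims: a Doob-Meyer decomposition approach to the Snell envelope, Stochastics 79 (2007), 27–60.

[12] Kleinberg, J., Oren, S. and M. Raghavan, Planning with multiple biases, arXiv:1706.01062.

[13] Krätschmer, V. and J. Schoenmakers, Representations for optimal stopping under dynamic monetary utility functionals, SIAM J. Financial Math. 1 (2010), 811–832.

[14] Kupper, M. and W. Schachermayer, Representation results for law invariant time consistent functions, Mathematics and Financial Economics 2 (2009), 189–210.

[15] Marthe, A., Garivier, A. and C. Vernade, Beyond average return in Markov decision processes, Advances in Neural Information Processing Systems 36, 2023.

[16] von Neumann, J., Probabilistic logics and the synthesis of reliable organisms from unreliable components, in: Automata Studies, Princeton University Press, 1956, 43–98.

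[17] Nisan, N., CREW PRAMs and decision trees, SIAM J. Comput. 20 (1991), 999–1007.

[18] Stockmeyer, L. J. and A. R. Meyer, Word problems requiring exponential time, Proc. 5th ACM Symposium on Theory of Computing, 1973, 1–9.

[19] Strotz, R. H., Myopia and inconsistency in dynamic utility maximization, Review of Economic Studies 23 (1955), 165–180.

[20] Xu, Z. Q. and X. Y. Zhou, Optimal stopping under probability distortion, Ann. Appl. Probab. 23 (2013), 251–282.
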